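# How Many Oracle Regions Can Be Large? Distribution-Free Guarantees for Elastic Net Subspace Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elastic net subspace clustering (EnSC) links each data point to the points in its *oracle region*, a pair of spherical caps. The standard guarantees for EnSC and for sparse subspace clustering (SSC) keep this region small by assuming that the data are well spread. We drop that assumption and ask how many points of one data set can have a large oracle region. For a finite data-fit weight $\gamma$, the number is bounded independently of the size of the data set. We determine its worst case, as a function of the radius and both tuning parameters, up to a factor $C^d$, where $d$ is the subspace dimension. This gives matching upper and lower bounds on false connections. For subspaces at a fixed angle, the worst-case number of points with a false connection has order $\gamma^{(d-2)/2}$ for SSC and $\gamma^{d/2}$ for EnSC. Over all $\gamma$, including exact self-expression, the worst-case average weight of false connections among $N$ points has order $N^{-2/(d-2)}$ for SSC and $N^{-2/d}$ for EnSC, when $d\ge5$. In both senses, the $\ell_2$ term costs exactly two dimensions.

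## 1. Introduction

Images of faces and trajectories of moving objects are often modeled by a union of low-dimensional subspaces, with one subspace per class. *Subspace clustering* seeks the classes without labels. SSC [2] and EnSC [1] write each point as a regularized combination of the others and use the coefficients as the edge weights of a graph. A representation is *subspace preserving* if it uses only points of the same subspace.

**Prior Work.** Soltanolkotabi and Candès [3] proved that SSC is subspace preserving when the inradius of the data in each subspace exceeds a coherence with the other data. Wang and Xu [4] extended this to the lasso and to noise. Robinson, Vidal and You [5] gave tight conditions in terms of dual points, and geometric ones in terms of the covering radius. The probabilistic guarantees in [3, 6, 7] sample each subspace uniformly, although real data tend to be far from uniform [4].

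You, Li, Robinson and Vidal [1] introduced the oracle region and showed that an EnSC representation is subspace preserving exactly when the region computed within its own subspace contains no foreign point. They bounded the radius of the region by the inradius. They then weakened this global requirement to a local one, that some data point be close to the center of the region.

These conditions certify a given point or a whole data set. They do not say how many points can fail when the data are badly spread. For nearest neighbor rules, such questions are classical and are answered by covering the space with small balls [8, 9]. Oracle regions are harder to count, because a region need not be centered at its own point. It can be large even when that point has very close neighbors.

**Paper Contributions.** We place no assumption on the points inside a subspace.

1. We determine, up to a factor $C^d$, the largest possible number of oracle regions above a given radius (Theorem 2.1).
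2. We determine, to the same accuracy, the largest possible number of points whose false connections exceed a given total weight (Theorem 3.1). This covers EnSC and SSC, in both penalized and exact form.
3. We deduce that the fraction of representations that are not subspace preserving tends to zero for every distribution that gives no mass to the intersections of the subspaces. We also show that EnSC gives most points many connections on every data set.

To our knowledge, these are the first matching distribution-free bounds for either method.

## 2. Oracle Regions: Geometry and a Counting Theorem

Let $b$ and the columns $a_i$ of $A$ be unit vectors. The elastic net problem is
$$\min_c\ \lambda\|c\|_1+\frac{1-\lambda}{2}\|c\|^2+\frac{\gamma}{2}\|b-Ac\|^2,\tag{1}$$
where $\|\cdot\|$ is the Euclidean norm, $0<\lambda\le1$ and $\lambda<\gamma\le\infty$. The choice $\lambda=1$ gives SSC. The choice $\gamma=\infty$ means the constraint $b=Ac$, which is then assumed feasible. Put
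$$\varepsilon=\lambda/\gamma\in[0,1),\qquad \eta=(1-\lambda)/\lambda .$$
A vector $c$ is optimal if and only if, for some $p$ and all $i$,
$$b=\varepsilon p+Ac,\qquad |\langle a_i,p\rangle|\le1+\eta|c_i|,\qquad c_i\langle a_i,p\rangle=|c_i|+\eta c_i^2 .\tag{2}$$
For $\gamma<\infty$ the vector $p$ is unique, and $\lambda p$ is the *oracle point* of [1]. The *oracle region* is the set of unit vectors $a$ with $|\langle a,p\rangle|>1$. Its angular *radius* is $\arccos(1/\|p\|)$.

Throughout, $d\ge2$, and $C$ denotes an absolute constant whose value may change. For an angle $\varphi\in(0,\pi/2)$ we write
$$\sigma=\sin\varphi,\qquad\tau=\tan\varphi,\qquad L=1/\cos\varphi .$$

### 2.1. The excess of a point

We first measure how deep $b$ lies in its own oracle region.

**Definition 2.1 (Excess).** The excess of a solution $(c,p)$ of (2) is $e=\langle b,p\rangle-1$.

**Lemma 2.1.** *The excess satisfies*
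$$(1+\varepsilon)e=\varepsilon(\|p\|^2-1)+\eta\|c\|^2+\sum_i\big(|c_i|-c_i\langle a_i,b\rangle\big),\tag{3}$$
*and every term on the right is nonnegative.*

A large region, a concentrated solution, and weight on distant points each force a large excess.

Now let $X=[x_1,\dots,x_N]$ have unit columns, with repetitions allowed. Let $(c_j,p_j)$ solve (2) for $b=x_j$ and $A=X_{-j}$, the matrix without column $j$. Denote the excess by $e_j$ and the coefficient of $x_i$ by $c_{ij}$.

**Lemma 2.2.** *Suppose that $e_j\ge\omega>0$ for all $j\in J$. Then some $J'\subseteq J$ with $|J'|\ge|J|/(1+16\eta/\omega)$ satisfies $|\langle x_i,p_j\rangle|\le1+e_j/2$ for all distinct $i,j\in J'$.*

Each point of $J'$ therefore protrudes from the symmetric convex hull of the others. The next result counts such points.

**Proposition 2.1.** *For $j$ in a finite set $J$, let $x_j,q_j\in\mathbb R^d$ and $e_j\ge\omega>0$ satisfy*
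$$\|x_j\|=1,\qquad\langle x_j,q_j\rangle=1+e_j,\qquad|\langle x_i,q_j\rangle|\le1+e_j/2\quad(i\ne j).$$

*(a) We have $|J|\le C^d\min\{\omega,1\}^{(1-d)/2}$.*

*(b) Suppose also that a seminorm $\nu\le\cos\varphi\,\|\cdot\|$ satisfies $1-\sigma^2/8\le\nu(q_j)\le e_j/\omega$ for all $j$. Then $|J|\le C^d\sigma^{-1}\min\{\omega,\sigma^2\}^{1-d/2}$.*

Part (a) has the known order for approximating convex bodies by polytopes [10, 11, 12], and we do not claim it as new. It is not sharp enough for our question. In part (b), the vectors $x_j$ and $q_j$ are substantially different normals to the convex hull at $x_j$. The whole segment between them consists of normals, and this removes one dimension from the count.

### 2.2. The number of large oracle regions

All our sharp bounds are values of the function
$$F(w)=\frac1{\sin\varphi}\Big(1+\frac{\eta}{w}\Big)\min\{w,1\}^{1-d/2}.\tag{4}$$

**Theorem 2.1.** *Let $\gamma<\infty$ and $w=\varepsilon\tan^2\varphi$.*

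*(a) In any finite family of unit vectors in $\mathbb R^d$, at most $C^dF(w)$ points have an oracle region of radius at least $\varphi$.*

*(b) If $\varepsilon\le\frac12\cos\varphi$, there is a family of at least $C^{-d}F(w)$ unit vectors in $\mathbb R^d$ in which every oracle region has radius greater than $\varphi$.*

The restriction in (b) is nearly necessary. One always has $\|p\|\le1/\varepsilon$, so no radius reaches $\varphi$ when $\varepsilon>\cos\varphi$. The examples use repeated points, but they can be perturbed into general position, since $p$ depends continuously on the data.

For very large regions, the dependence on $d$ becomes linear.

**Proposition 2.2.** *If $w\ge2\sqrt d$, the count in Theorem 2.1(a) is at most $2d(1+2\eta/w)$. If also $\varepsilon<\frac14\cos\varphi$, this is attained up to an absolute constant factor.*

## 3. Distribution-Free Elastic Net Subspace Clustering

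We fix one subspace and require only that the other points stay away from it.

**Problem 3.1.** Let $\mathcal S\subseteq\mathbb R^D$ have dimension $d$. Suppose that each column of $X$ either lies in $\mathcal S$ or makes an angle of at least $\varphi$ with $\mathcal S$. For $x_j\in\mathcal S$, define the *false mass*
$$m_j=\sum_{i:\,x_i\notin\mathcal S}|c_{ij}|.$$
Given $t\in[0,1]$, how many points of $\mathcal S$ can have $m_j>t$?

The hypothesis holds whenever the other subspaces have smallest principal angle at least $\varphi$ with $\mathcal S$. The case $t=0$ counts the representations that are not subspace preserving. When $\lambda=1$, our statements hold for every choice of optimal solutions.

### 3.1. The number of points with false connections

**Theorem 3.1.** *Let $W=\varepsilon\tan^2\varphi+t\sin^2\varphi$, and suppose that $W>0$.*

*(a) In every instance of Problem 3.1, at most $C^dF(W)$ points of $\mathcal S$ have $m_j>t$.*

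*(b) If $\varepsilon+t\cos^2\varphi\le\frac12\cos\varphi$, there is an instance on three $d$-dimensional subspaces of $\mathbb R^{2d}$ in which $\mathcal S$ contains at least $C^{-d}F(W)$ points, and all of them have $m_j>t$.*

The bound does not involve the number of points, the ambient dimension, or the number of other subspaces. For $t=0$ and fixed $d$ and $\varphi$, the worst-case count has order
$$\Big(\frac\gamma\lambda\Big)^{(d-2)/2}\Big(1+\frac{(1-\lambda)\gamma}{\lambda^2}\Big)\qquad\text{for }2\lambda L\le\gamma<\infty .$$
The second factor is the price of the $\ell_2$ term. By (4), that price is bounded as long as $(1-\lambda)\gamma\le\lambda^2\tan^2\varphi$.

A finite $\gamma$ is essential for a bounded count, although the data are noiseless. For $\gamma=\infty$ and $d\ge3$, letting $t\to0$ in (b) gives arbitrarily large classes in which no representation is subspace preserving. The false connections must still be light on average.

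**Corollary 3.1.** *Fix $d\ge5$ and $\varphi$, and let $\mathcal S$ contain $N_{\mathcal S}$ points. For all $\lambda$ and $\gamma$,*
$$\frac1{N_{\mathcal S}}\sum_{x_j\in\mathcal S}\min\{m_j,1\}\le C_{d,\varphi}\Big(N_{\mathcal S}^{-2/(d-2)}+(\eta/N_{\mathcal S})^{2/d}\Big).$$
*For $\gamma=\infty$ and each $\lambda$, the reverse inequality holds, with a smaller constant, on instances with arbitrarily large $N_{\mathcal S}$.*

Theorem 2.1 also applies when the subspaces intersect.

**Corollary 3.2.** *Fix $\lambda$ and $\gamma<\infty$. Draw unit vectors independently from any distribution on a finite union of subspaces that gives no mass to their pairwise intersections. Then the fraction of representations that are not subspace preserving tends to zero almost surely.*

### 3.2. The number of points with few connections

The $\ell_2$ term is included in [1] to obtain more connections. This benefit needs no assumption on the distribution either.

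**Proposition 3.1.** *Let $\lambda<1$, $\varepsilon\le1/2$ and $k\ge1$. In any data set, at most*
$$C^d(k+\eta)(1+k/\eta)^{(d-1)/2}$$
*points of a $d$-dimensional subspace have $k$ or fewer nonzero coefficients.*

Fix $d$, $\varphi$, $\lambda<1$ and a finite $\gamma\ge2\lambda$ in Problem 3.1. Then all but boundedly many points of $\mathcal S$ have only correct connections. As $N_{\mathcal S}$ grows, at least half of the points have $\Omega(N_{\mathcal S}^{2/(d+1)})$ such connections. By comparison, a subspace-preserving SSC solution has at most $d$ nonzero entries when it is unique.

## 4. Conclusion

Badly spread data can make an oracle region large, but they can do so for only a bounded number of points. We determined that number up to a factor $C^d$, and with it the worst-case cost of the $\ell_2$ term in false connections. The analysis assumes that the points of $\mathcal S$ are noiseless. It does not assert that each class forms a connected graph, which can fail for arbitrary data [16].

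---

# Appendices

Appendix A proves the results of Section 2.1, Appendix B those of Section 2.2, and Appendix C those of Section 3.

## A. Proof of the Packing Bounds

### A.1. Proof of Lemma 2.1

Taking inner products of $b=\varepsilon p+Ac$ with $p$ and with $b$ gives
$$1+e=\varepsilon\|p\|^2+\|c\|_1+\eta\|c\|^2,\qquad 1=\varepsilon(1+e)+\sum_ic_i\langle a_i,b\rangle.\tag{A.1}$$
Subtracting gives (3). If $c\ne0$, then $|\langle a_i,p\rangle|\ge1$ for some $i$. If $c=0$, then $p=b/\varepsilon$. In both cases $\|p\|\ge1$, so the first term of (3) is nonnegative. The other terms clearly are. ∎

We record a consequence of the second identity:
$$\|c\|_1\ge1-\varepsilon(1+e).\tag{A.2}$$

### A.2. Proof of Lemma 2.2

If $i\ne j$ and $|\langle x_i,p_j\rangle|>1+e_j/2$, then $\eta|c_{ij}|>e_j/2$. By (3), $\eta^2\|c_j\|^2\le2\eta e_j$. So for each $j\in J$ there are at most $8\eta/\omega$ such indices $i$. Join $j$ to those that lie in $J$. The resulting graph has average degree at most $16\eta/\omega$, and Turán's theorem gives an independent set of the stated size. ∎

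### A.3. Segments on the boundary of a convex body

For an origin-symmetric convex body $P$, let $\|\cdot\|_P$ be its norm and $P^\circ$ its polar. Let $B$ be the Euclidean unit ball. We use Milman's theorem [13] in the following form. *There is an absolute constant $M\ge1$ such that every origin-symmetric convex body in $\mathbb R^d$ has an invertible linear image $P$ for which $P$ and $P^\circ$ are each covered by at most $M^d$ translates of $B$, and $B$ is covered by at most $M^d$ translates of $P$.*

The next proof adds a point to its normal, a device of Minty [14], Dudley [10], and Bronshtein and Ivanov [11]. The chain of radial copies follows [12, Lemma 3].

**Lemma A.1.** *Let $P\subset\mathbb R^d$ be an origin-symmetric convex body, $0<\omega\le1$ and $\ell\ge0$. Let $x_1,\dots,x_n\in P^\circ$, and let $I_1,\dots,I_n\subseteq P$ be segments of length at least $\ell$ in $\|\cdot\|_P$. Suppose that $\langle x_j,u\rangle=1$ and $\langle x_i,u\rangle\le1-\omega$ whenever $u\in I_j$ and $i\ne j$. Then*
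$$n\le C^d\,\omega^{1-d/2}/\max\{\ell,\sqrt\omega\}.$$

*Proof.* The hypotheses are preserved if we apply an invertible map $T$ to $P$ and the $I_j$, and $T^{-\top}$ to the $x_j$. So assume that $P$ is as in Milman's theorem.

A translate of $P$ meets a line in a segment of $P$-length at most $2$. Covering a diameter of $B$ therefore shows that $\|\cdot\|_P\le M^d\|\cdot\|$. Hence $I_j$ contains a set $U_j$ of at least $M^{-d}\max\{\ell,\sqrt\omega\}/\sqrt\omega$ points with mutual Euclidean distances at least $\sqrt\omega$. Choose also a $\sqrt\omega$-separated set $R\subset[1,2]$ with $|R|\ge\omega^{-1/2}$.

Assign the point $z=r(x_j+u)$ to each triple $(j,u,r)$ with $u\in U_j$ and $r\in R$. For a second triple $(i,u',r')$, the inequality $\|a+a'\|^2\ge4\langle a,a'\rangle$ gives
$$\|z-z'\|^2\ge4\langle rx_j-r'x_i,\ ru-r'u'\rangle=4\big(r^2+r'^2-rr'(\langle x_j,u'\rangle+\langle x_i,u\rangle)\big).$$
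This is at least $8\omega$ if $i\ne j$, and at least $4\omega$ if $i=j$ and $r\ne r'$. If $i=j$ and $r=r'$, then $\|z-z'\|=r\|u-u'\|\ge\sqrt\omega$. So distinct triples give $\sqrt\omega$-separated points.

All these points lie in $2P^\circ+2P$, which is covered by $M^{2d}$ balls of radius $4$. By volume, each ball contains at most $(9/\sqrt\omega)^d$ of them. Thus
$$nM^{-d}\max\{\ell,\sqrt\omega\}/\omega\le M^{2d}9^d\omega^{-d/2}.\qquad∎$$

### A.4. Proof of Proposition 2.1

Write $u_j=q_j/(1+e_j)=x_j+v_j$, so that $v_j\perp x_j$. For $i\ne j$,
$$|\langle x_i,u_j\rangle|\le1-\frac{e_j}{2(1+e_j)}\le1-\frac{\min\{e_j,1\}}4.\tag{A.3}$$
Let $K$ be the intersection of $\{u:|\langle x_i,u\rangle|\le1\text{ for all }i\in J\}$ with a ball about the origin that contains all the $x_j$ and $u_j$. Then $K$ is a symmetric convex body containing these points, and $x_j\in K^\circ$. Part (a) follows from Lemma A.1 with $P=K$, $I_j=\{u_j\}$ and $\ell=0$.

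For (b), part (a) shows that at most $C^d\sigma^{1-d}$ indices have $e_j\ge\sigma^2/8$, which is within the claimed bound. So we may assume that $\omega\le e_j<\sigma^2/8$ for all $j$. Then
$$\nu(u_j)\ge\frac{1-\sigma^2/8}{1+\sigma^2/8}\ge1-\frac{\sigma^2}4.\tag{A.4}$$

*Step 1: the vectors $v_j$ are long.* Define two seminorms by
$$\nu_0(v)=\max\Big\{\nu(v),\ \max_{i\in J}|\langle x_i,v\rangle|\Big\},\qquad \nu_1(v)=\inf_{v=v'+v''}\Big(\|v'\|+\frac{\nu_0(v'')}\sigma\Big).$$
They satisfy $\nu_0\le\nu_1\le\|\cdot\|$ and $\sigma\nu_1\le\nu_0$. We claim that $\nu_1(v_j)\ge\sigma/12$.

Otherwise $v_j=v'+v''$ with $\|v'\|\le\sigma/12$ and $\nu_0(v'')\le\sigma^2/12$. Since $v_j\perp x_j$, we have $|\langle x_j,v'\rangle|=|\langle x_j,v''\rangle|\le\sigma^2/12$. Hence $\|x_j+v'\|^2\le1+\sigma^2/4$, and
$$\nu(u_j)\le\sqrt{(1-\sigma^2)(1+\sigma^2/4)}+\frac{\sigma^2}{12}\le1-\frac{7\sigma^2}{24}.$$
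This contradicts (A.4).

*Step 2: the segments.* We have $\nu_0(v_j)\le\nu_0(u_j)+1\le2e_j/\omega$. Put
$$s_j=\min\{1,1/\nu_0(v_j)\}\ge\frac{\omega}{2e_j},\qquad \bar v_j=s_jv_j .$$
Then $\nu_0(\bar v_j)\le1$. Also $\nu_1(\bar v_j)\ge\sigma/12$: this is Step 1 if $s_j=1$, and otherwise $\nu_1(\bar v_j)\ge\nu_0(\bar v_j)=1$.

Let $I_j=\{x_j+s\bar v_j:\frac12\le s\le1\}$. Each $u\in I_j$ is a convex combination of $x_j$ and $u_j$, with weight at least $s_j/2$ on $u_j$. So $u\in K$ and $\langle x_j,u\rangle=1$. By (A.3), for $i\ne j$,
$$\langle x_i,u\rangle\le1-s_je_j/8\le1-\omega/16 .$$

*Step 3: counting.* Split $J$ into two classes. Use the seminorm $\nu_*=\nu_1$ for the indices with $\nu_1(\bar v_j)\le1$. Use $\nu_*=\nu_0$ for the others, which have $\nu_0(\bar v_j)>\sigma$. Within each class,
$$\nu_*(x_j)\le1,\qquad\sigma/12\le\nu_*(\bar v_j)\le1 .$$
The segments of that class therefore lie in $P=K\cap\{\nu_*\le2\}$ and have $P$-length at least $\sigma/48$. By Lemma A.1, the class has at most $C^d\sigma^{-1}\omega^{1-d/2}$ members. ∎

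## B. Proof of the Bounds on Oracle Regions

### B.1. Proof of Theorem 2.1(a)

Let $J$ index the regions of radius at least $\varphi$. Write $\|p_j\|^2=1+\tau_j^2$, so that $\tau_j\ge\tau$ on $J$. Put $\omega=w/2$. By (3), $e_j\ge\varepsilon\tau_j^2/2\ge\omega$. The norm $\nu=\cos\varphi\,\|\cdot\|$ satisfies
$$1\le\nu(p_j)=\Big(\frac{1+\tau_j^2}{1+\tau^2}\Big)^{1/2}\le\frac{\tau_j^2}{\tau^2}\le\frac{e_j}\omega .$$
Apply Lemma 2.2, and then Proposition 2.1(b) with $q_j=p_j$. The result follows because $\sigma^2\ge\frac12\min\{\tau^2,1\}\ge\frac12\min\{w,1\}$. ∎

### B.2. A planar example

**Lemma B.1.** *If $0<\varepsilon L<1/4$, there is a family of at least $C^{-1}d\,(1+\eta/(\varepsilon L^2))$ unit vectors in $\mathbb R^d$ in which every radius exceeds $\varphi$.*

*Proof.* If $\eta<16\varepsilon L^2$, take an orthonormal basis. Each point has $c=0$ and $\|p\|=1/\varepsilon>L$.

Otherwise put $n=\lfloor\eta/(16\varepsilon L^2)\rfloor\ge1$, $R=4\varepsilon L$ and $\rho=\sqrt{1-R^2}$. In the plane, take $n$ copies each of $b=(\rho,R)$ and $b'=(\rho,-R)$. By symmetry it suffices to consider $b$.

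Let $\mathcal T$ be soft thresholding at level $1$. By (2), the total coefficients on the other copies of $b$ and on the copies of $b'$ are
$$s=(n-1)\mathcal T(\langle b,p\rangle)/\eta,\qquad s'=n\mathcal T(\langle b',p\rangle)/\eta .$$
Let $\xi$ be the second coordinate of $p$. Since $\langle b,p\rangle\ge1$ and $\mathcal T$ is $1$-Lipschitz, $s-s'\le2nR|\xi|/\eta$. The second coordinate of (2) gives
$$R=\varepsilon\xi+R(s-s')\le(\varepsilon+2nR^2/\eta)|\xi|\le3\varepsilon|\xi| .$$
Hence $\|p\|\ge4L/3$. Finally, place this example in $\lfloor d/2\rfloor$ mutually orthogonal planes. The solutions of (2) are only padded with zeros. ∎

### B.3. Proof of Theorem 2.1(b)

Since $w=\sigma^2\varepsilon L^2$, it suffices to find a family of size at least
$$C^{-d}(1+\eta/w)\,\sigma^{1-d}\min\{\varepsilon L^2,1\}^{1-d/2}.\tag{B.1}$$
Let $Z$ be a maximal set of unit vectors whose lines make pairwise angles greater than $4\varphi$. The caps of radius $4\varphi$ about $\pm Z$ cover the sphere, so $|Z|\ge C^{-d}\sigma^{1-d}$.

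In the first two cases below, we place a cluster within angle $\varphi$ of each $z\in Z$. Suppose, for a contradiction, that some data point $b$ has $\|p\|\le L$. Both $b$ and every $\operatorname{sign}(c_i)a_i$ with $c_i\ne0$ have inner product at least $1$ with $p$, so they lie within angle $\varphi$ of $p$. Lines through points of different clusters are more than $2\varphi$ apart. Therefore *$c$ is supported on the cluster of $b$*. Also, (A.2) gives $\|c\|_1\ge1-\varepsilon L$.

*Case 1: $\varepsilon L^2\le1/40$.* If $d\ge3$, put $R=\sigma/(2L)$ and $h^2=20\varepsilon L^2$. If $d=2$, put $R=5\varepsilon\tau/2$ and $h=2$. In both cases,
$$R\le\sigma/(2L)\le1/4,\qquad Rh^2=10\varepsilon\tau .$$
Let $\rho=\sqrt{1-R^2}$ and $n=1+\lfloor\eta/(272w)\rfloor$. For each $z\in Z$, let $U$ be a maximal subset of the unit sphere of $z^\perp$ with mutual distances at least $h$. The cluster at $z$ consists of $n$ copies of each point $\rho z+Ru$ with $u\in U$. Since $|U|\ge C^{-d}h^{2-d}$, the family has size at least (B.1).

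Let $b=\rho z+Ru$. The component of $p$ orthogonal to $b$ has norm at most $\tau$, because $\langle b,p\rangle\ge1$. Hence the projection $p'$ of $p$ onto $z^\perp$ satisfies $\|p'\|\le LR+\tau\le3\tau/2$. For a cluster point $a=\rho z+Ru'$,
$$\langle a,p\rangle=1+e-R\langle u-u',p'\rangle.\tag{B.2}$$
This is at least $1-3R\tau\ge-1/2$, so no coefficient is negative.

Let $s$ be the total coefficient on the points that are not copies of $b$. The unit vector $g=-Rz+\rho u$ is orthogonal to $b$, and each of those points has
$$\langle a,g\rangle=-R\rho\|u-u'\|^2/2\le-5\rho\varepsilon\tau .$$
Taking the inner product of $b=\varepsilon p+Ac$ with $g$ gives $0\le\varepsilon\tau-5\rho\varepsilon\tau s$. Thus
$$s\le1/(5\rho)<1/4.\tag{B.3}$$
Since $\|c\|_1\ge39/40$, the other copies of $b$ have total coefficient greater than $1/2$. This forces $n\ge2$, hence $\eta>0$, and $(n-1)e/\eta>1/2$. By the choice of $n$, we get $e>136w$.

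Next we show that a neighbor of $b$ receives too much weight. Choose a unit vector $\hat u\in z^\perp$ with $p'=\|p'\|\hat u$. There is a point $u'\in U\setminus\{u\}$ with $\|u'-\hat u\|\le3h$:

- If $d=2$, take $u'=-u$.
- If $d\ge3$ and $\|\hat u-u\|\ge h$, maximality gives $u'\in U$ at distance less than $h$ from $\hat u$.
- If $d\ge3$ and $\|\hat u-u\|<h$, choose a unit vector in $z^\perp$ at distance exactly $h$ from $u$, and take $u'\in U$ at distance less than $h$ from it.

For this $u'$,
$$R\langle u-u',p'\rangle\le R\|p'\|(1-\langle u',\hat u\rangle)\le R\cdot\frac{3\tau}2\cdot\frac{9h^2}2\le68w<\frac e2 .$$
By (B.2) and (2), the $n$ copies of $\rho z+Ru'$ have total coefficient greater than $ne/(2\eta)>1/4$. This contradicts (B.3).

*Case 2: $1/80<\varepsilon L\le1/2$.* Let the cluster at $z$ consist of $n=1+\lfloor\eta/(200w)\rfloor$ copies of $z$. The size is at least (B.1), because $\varepsilon L^2>1/80$. Here
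$$e\le L-1\le\tau^2/L<80w .$$
So $\|c\|_1$ equals $0$ if $n=1$, and equals $(n-1)e/\eta\le2/5$ otherwise. This contradicts $\|c\|_1\ge1-\varepsilon L\ge1/2$.

*Case 3: $\varepsilon L^2>1/40$ and $\varepsilon L\le1/80$.* Now $L>2$, so $\sigma^2>3/4$ and $\varepsilon L^2\le4w/3$. Lemma B.1 gives a family of size at least (B.1). ∎

### B.4. Proof of Proposition 2.2

We use the standard rank bound for perturbed identity matrices (see [15]). Suppose that $n$ regions have radius at least $\varphi$. On their indices, define $H_{ij}=\langle x_i,p_j\rangle/(1+e_j)$. This matrix has unit diagonal and rank at most $d$.

By (A.1), $1+e_j\ge w$ and $\eta\|c_j\|^2\le1+e_j$. So (2) gives
$$\sum_{i\ne j}H_{ij}^2\le\frac{2n+2\eta^2\|c_j\|^2}{(1+e_j)^2}\le\frac{2n}{w^2}+\frac{2\eta}w .$$
Therefore
$$n^2=(\operatorname{tr}H)^2\le d\|H\|_F^2\le dn\Big(1+\frac{2n}{w^2}+\frac{2\eta}w\Big).$$
Since $w^2\ge4d$, we obtain $n\le2d(1+2\eta/w)$. The lower bound is Lemma B.1, because $w\ge2$ implies $\tau^2\ge2$, and hence $\varepsilon L^2\le3w/2$. ∎

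## C. Proof of the Guarantees for EnSC

We need the following form of [1, Lemma 3.1].

**Lemma C.1.** *Let $\gamma<\infty$ and $x_j\in\mathcal S$. Let $(c,p)$ solve (2) for $x_j$ using only the other columns in $\mathcal S$, so that $p\in\mathcal S$. If $|\langle x_i,p\rangle|<1$ for all $x_i\notin\mathcal S$, then $m_j=0$.*

*Proof.* After padding $c$ with zeros, the pair satisfies (2) for the full dictionary. By uniqueness $p_j=p$. Then (2) forces $c_{ij}=0$ for all $x_i\notin\mathcal S$. ∎

### C.1. Proof of Theorem 3.1(a)

The function $F$ is nonincreasing, and $F(W/16)\le C^dF(W)$.

Suppose first that $\varepsilon\tau^2\ge W/2$. By Lemma C.1, a point with $m_j>0$ has an oracle region of radius at least $\varphi$ with respect to the columns in $\mathcal S$. So Theorem 2.1(a) gives the bound.

Otherwise $t\sigma^2\ge W/2$. Put $\omega=t\sigma^2/8\ge W/16$, and let $J$ index the points of $\mathcal S$ with $m_j>t$. We now use the solutions for the full dictionary. Write $p_j=q_j+z_j$ with $q_j\in\mathcal S$ and $z_j\perp\mathcal S$, and define
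$$y_j=\sum_{x_l\notin\mathcal S}c_{lj}x_l,\qquad k_j=\eta\sum_{x_l\notin\mathcal S}c_{lj}^2+\varepsilon\|z_j\|^2 .$$
We have $\|q_j\|\ge1+e_j\ge1$ and $1-\cos\varphi\ge\sigma^2/2$. Thus (3) gives
$$2e_j\ge k_j+\sigma^2m_j/2.\tag{C.1}$$
In particular, $e_j\ge\omega$ on $J$.

By (2), the component of $y_i$ orthogonal to $\mathcal S$ is $-\varepsilon z_i$. Hence $\langle y_i,q_j\rangle=\langle y_i,p_j\rangle+\varepsilon\langle z_i,z_j\rangle$ for $i,j\in J$. Expanding $y_i$ and using (2) and Cauchy–Schwarz, we get
$$\langle y_j,q_j\rangle=m_j+k_j,\qquad|\langle y_i,q_j\rangle|\le m_i+\sqrt{k_ik_j}.\tag{C.2}$$

The false connections themselves define a seminorm on $\mathcal S$:
$$\nu(u)=\max_{i\in J}\frac{|\langle y_i,u\rangle|}{m_i+k_i+\omega}.$$
The angle hypothesis gives $|\langle y_i,u\rangle|\le m_i\cos\varphi\,\|u\|$, so $\nu\le\cos\varphi\,\|\cdot\|$. The equality in (C.2) gives
$$\nu(q_j)\ge1-\omega/t=1-\sigma^2/8 .$$
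Since $\sqrt{k_ik_j}\le\frac12(k_i+\omega)\sqrt{k_j/\omega}$, the inequality in (C.2) and then (C.1) give
$$\nu(q_j)\le\max\Big\{1,\tfrac12\sqrt{k_j/\omega}\Big\}\le e_j/\omega .$$
Finally, $\langle x_i,q_j\rangle=\langle x_i,p_j\rangle$ for $x_i\in\mathcal S$. Lemma 2.2 and Proposition 2.1(b) now yield $|J|\le C^dF(\omega)\le C^dF(W)$. ∎

### C.2. Proof of Theorem 3.1(b)

The idea is that densely placed foreign points with total coefficient $m$ act like an increase of $\varepsilon$ by $m\cos^2\varphi$.

Put $\varepsilon'=\varepsilon+t\cos^2\varphi$, so that $\varepsilon'\tau^2=W$. Let $X_0$ be the family of Theorem 2.1(b) for the parameters $(\eta,\varepsilon')$. Place it in $\mathcal S=\mathbb R^d\times\{0\}\subset\mathbb R^{2d}$. For an integer $k\ge2$, add $k$ copies of each point
$$(u\cos\varphi,\ \pm u\sin\varphi),$$
where $u$ ranges over a finite $1/k$-net of the unit sphere of $\mathbb R^d$. These points span $\mathbb R^{2d}$ and lie on two subspaces at angle $\varphi$ from $\mathcal S$. We claim that, for large $k$, every optimal solution at every $b\in X_0$ has false mass greater than $t$.

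Otherwise, for some $b$ and infinitely many $k$, there is an optimal $c$ with false mass $m\le t$. The vectors $p$ that satisfy (2) with $c$ are the dual optimal solutions. They form a convex set that does not depend on the optimal $c$. Reflection in $\mathcal S$ fixes $b$ and permutes the dictionary, so by averaging we may take $p\in\mathcal S$.

Some copy of each foreign point has coefficient at most $t/k$ in absolute value. By (2), $\cos\varphi\,|\langle u,p\rangle|\le1+\eta t/k$ for every $u$ in the net. Thus $\|p\|\le L+o(1)$ as $k\to\infty$.

If a foreign point built from $u$ has a nonzero coefficient of sign $s$, then $\langle su,p\rangle\ge L$. It follows that $\|su-p/L\|^2\le\|p\|^2/L^2-1=o(1)$. The component of (2) in $\mathcal S$ therefore reads
$$b=(\varepsilon+m\cos^2\varphi)\,p+A_0c^0+o(1),$$
where $A_0$ holds the other columns of $X_0$ and $c^0$ holds their coefficients.

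By (A.1), $c^0$ is bounded, so we may pass to a convergent subsequence. The limit $(c^0,p)$ satisfies (2) for the dictionary $A_0$ and some parameter $\varepsilon''\in[0,\varepsilon']$, and $\|p\|\le L$.

Let $(c',p')$ solve (2) for $A_0$ and $\varepsilon'$. By the choice of $X_0$, $\|p'\|>L$. The vectors $A_0^\top p$ and $A_0^\top p'$ are subgradients of $\|\cdot\|_1+\frac\eta2\|\cdot\|^2$ at $c^0$ and $c'$. Monotonicity of subgradients gives
$$0\le\langle A_0(c^0-c'),p-p'\rangle=\langle\varepsilon'p'-\varepsilon''p,\ p-p'\rangle\le(\varepsilon'\|p'\|-\varepsilon''\|p\|)(\|p\|-\|p'\|)<0 .$$
This is a contradiction. ∎

### C.3. Proofs of Corollaries 3.1 and 3.2

For Corollary 3.1, use $W\ge t\sigma^2$ in Theorem 3.1(a). The average is at most
$$\int_0^1\min\big\{1,\ C_{d,\varphi}(t^{1-d/2}+\eta t^{-d/2})/N_{\mathcal S}\big\}\,dt .$$
For $r>1$ we have $\int_0^\infty\min\{1,(a/t)^r\}\,dt=ar/(r-1)$. Applying this with $r=d/2-1$ and $r=d/2$ gives the upper bound.

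For the lower bound, apply Theorem 3.1(b) with $\varepsilon=0$ and small $t$. The average is at least $t$, while $N_{\mathcal S}\ge C_{d,\varphi}^{-1}(t^{1-d/2}+\eta t^{-d/2})$. Solving for $t$ in each of the two terms gives the claim. ∎

For Corollary 3.2, fix $\varphi<\pi/4$ and compute each oracle region within its own subspace. By Theorem 2.1(a), all but boundedly many have radius less than $\varphi$. For such a point $x_j$ we have $\langle x_j,p\rangle\ge1$, so every unit vector $y$ with $|\langle y,p\rangle|\ge1$ is at angle less than $2\varphi$ from $\pm x_j$. By Lemma C.1, the representation of $x_j$ is subspace preserving unless another subspace is within angle $2\varphi$ of $x_j$.

By the strong law of large numbers, the upper limit of the failing fraction is at most the probability of this last event. That probability tends to zero as $\varphi\to0$, because the intersections have no mass. ∎

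### C.4. Proof of Proposition 3.1

Suppose that $c_j$ has at most $k$ nonzero entries. If $e_j\le1/2$, then (A.2) gives $\|c_j\|_1\ge1/4$, and (3) gives $2e_j\ge\eta\|c_j\|^2\ge\eta/(16k)$. So in all cases
$$e_j\ge\omega:=\min\{1/2,\ \eta/(32k)\}.$$
Apply Lemma 2.2, and then Proposition 2.1(a) with $q_j$ the projection of $p_j$ onto the subspace. The count is at most $C^d(1+16\eta/\omega)\,\omega^{(1-d)/2}$, which is within the stated bound. ∎
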